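# Cutting Computation Records: Why Do More Interactions Never Weaken a Graph Partitioning Neural Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Partitioning Neural Networks (GPNNs), introduced by Hevapathige and Wang, come in three variants. They update the edges between parts, all edges, or all vertex pairs. The main theorem on these networks says that, for every partition colouring, each variant is at least as expressive as the preceding one. We prove this theorem from a single identity: an embedding of the smaller variant is the corresponding embedding of the larger variant with certain lists cut off after their first entry. The proof needs no Weisfeiler–Leman test and no case distinction on the colouring, and it holds at every layer and for every neighbourhood radius. We also show by examples that the two arguments originally offered for the theorem are insufficient as they stand.

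## 1. Introduction

Graph neural networks (GNNs) are commonly compared by the pairs of graphs they can tell apart. Message passing between vertices is limited by the Weisfeiler–Leman test 1-WL (Xu et al., 2019; Morris et al., 2019). Networks on vertex pairs can reach 3-WL, at cubic cost (Maron et al., 2019). Hevapathige and Wang (2023) proposed a compromise: partition the graph in an isomorphism-invariant way, encode the partition as a colouring $\lambda$, and update only selected pairs. Their expressivity analysis culminates in the theorem that, for every $\lambda$,

$$\lambda\text{-GPNN}^{\dagger}\sqsupseteq\lambda\text{-GPNN}^{\diamond}\sqsupseteq\lambda\text{-GPNN}^{\star}.$$

Here $\star$ updates the edges between parts, $\diamond$ updates all edges, and $\dagger$ updates all pairs.

That paper offers two arguments. Its main text bases the theorem on a lemma that treats colourings below and above 3-WL separately. The lemma rests on a theorem bounding GPNNs by WL tests, which rests on two further results. Its appendix instead infers the theorem in one step from the inclusions between the three sets of updated pairs. However, the lemma fails above 3-WL, and updating a larger set of pairs can in general lose expressive power.

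**Present work.** We write an embedding as the record of its own computation. The record of a pair begins with its initial colour, and that colour says whether the smaller variant would have updated the pair. If it would not, we erase the rest of the record. What remains is the computation of the smaller variant. Our contributions are:

- **A short, complete proof.** One explicit map gives both comparisons for all colourings (Lemma 5.2 and Theorem 5.3). No result of the original paper is used.
- **A sharper statement.** The comparison holds for each vertex and each pair, at equal depth, for any radius and any two nested sets of pair colours.
- **The role of the hypotheses.** We give counterexamples to the two steps mentioned above and prove corrected WL bounds (Propositions 5.5–5.7). These results are not needed for the main theorem.

## 2. Related Work

**Comparing GNNs by refinement.** The principle that injective layers lose no information goes back to Xu et al. (2019) and Morris et al. (2019); see Grohe (2021) for a survey. Geerts et al. (2021) compare architectures layer by layer. Writing refined colours as nested tuples and multisets, or as unfolding trees, is standard. We borrow all of these ideas.

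**Sparse refinement on pairs.** Morris et al. (2020) and Zhang et al. (2023) restrict higher-order aggregation to neighbourhoods. Zhou et al. (2023) keep only pairs at bounded distance. Barceló et al. (2025) refine edge colours with a test that resembles $\text{GPNN}^{\diamond}$. They separate it from 3-WL by the graphs $C_8$ and $2C_4$, which we reuse.

The architecture and the main theorem are due to Hevapathige and Wang (2023), as is the intuition that the theorem comes from the nesting of the updated pairs. We know of no other proof of it. Our addition is the map that turns this intuition into an identity.

## 3. Graph Partitioning Scheme

Graphs are finite, simple and nonempty. We write $N_d(v)$ for the set of vertices at distance at most $d$ from $v$, including $v$, and $\{\!\{\cdot\}\!\}$ for a multiset. Pairs are ordered.

A *graph partitioning scheme* splits the vertices of each graph into indexed, possibly empty parts, so that isomorphisms preserve indices. We write $N_d^j(v)$ for the intersection of $N_d(v)$ with part $j$.

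**Definition 3.1 (Partition Colouring).** The *partition colouring* $\lambda=(\lambda_V,\lambda_E)$ of a scheme gives each vertex $v$ the index $\lambda_V(v)$ of its part. It gives each pair the colour

$$\lambda_E(v,u)=(\lambda_V(v),\,t,\,\lambda_V(u)).$$

The *type* $t$ is $c_a$ for an edge between different parts, $c_e$ for an edge inside a part, and $c_n$ for any other pair, including $(v,v)$.

The colouring with a single part is denoted by $\lambda_\bot$. A colouring *distinguishes* two graphs if some vertex colour or pair colour occurs in them a different number of times. For two methods $P$ and $Q$ of distinguishing graphs, $P\sqsupseteq Q$ means that $P$ distinguishes any two graphs that $Q$ distinguishes.

## 4. GNN Architecture

Fix $\lambda$ and a radius $d$. A GPNN starts from $\beta_v^{(0)}=\gamma_v^{(0)}=\lambda_V(v)$ and $\alpha_{vu}^{(0)}=\lambda_E(v,u)$. With

$$M^{(\ell)}_{vu}=\{\!\{(\alpha^{(\ell)}_{vw},\alpha^{(\ell)}_{uw}) : w\in N_d(v)\}\!\},$$

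a layer computes

$$
\begin{aligned}
\beta_v^{(\ell+1)}&=\mathrm{Upd}\big(\gamma_v^{(\ell)},\ \mathrm{Agg}\{\!\{\gamma_u^{(\ell)}:u\in N_1(v)\}\!\}\big),\\
\alpha_{vu}^{(\ell+1)}&=\mathrm{Upd}\big(\alpha_{vu}^{(\ell)},\ \mathrm{Agg}\,M^{(\ell)}_{vu}\big)\qquad\text{for each updated pair }(v,u),\\
\gamma_v^{(\ell+1)}&=\mathrm{Cmb}\Big(\big(\mathrm{Agg}\{\!\{(\beta_u^{(\ell+1)},\alpha_{vu}^{(\ell+1)}):u\in N_d^j(v)\}\!\}\big)_j\Big).
\end{aligned}
$$

A pair that is not updated keeps its initial colour; Appendix A treats other conventions. The network *distinguishes* two graphs if their multisets $\{\!\{\gamma_v^{(\ell)}:v\in V\}\!\}$ differ for some $\ell$.

**Definition 4.1 (Variants).** For a set $A$ of pair colours, $\mathrm{GPNN}[A]$ updates exactly the pairs with $\lambda_E(v,u)\in A$. Let $A^\star$ consist of the colours of type $c_a$, let $A^\diamond$ consist of those of type $c_a$ or $c_e$, and let $A^\dagger$ consist of all pair colours. For $\delta\in\{\star,\diamond,\dagger\}$, the network $\lambda\text{-GPNN}^\delta$ is $\mathrm{GPNN}[A^\delta]$ with $d=1$.

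As in the original analysis, Upd, Agg and Cmb are injective. As usual in colour refinement, their outputs are kept distinct from the initial colours, which can be arranged by renaming. We may then leave the functions unevaluated and keep only their arguments:

$$\beta_v^{(\ell+1)}=\big(\gamma_v^{(\ell)},\ \{\!\{\gamma_u^{(\ell)}:u\in N_1(v)\}\!\}\big),\tag{1}$$

$$\alpha_{vu}^{(\ell)}=\begin{cases}[\lambda_E(v,u);\,M^{(0)}_{vu},\dots,M^{(\ell-1)}_{vu}]&\text{if }\lambda_E(v,u)\in A,\\ [\lambda_E(v,u)]&\text{otherwise,}\end{cases}\tag{2}$$

$$\gamma_v^{(\ell+1)}=\big(\{\!\{(\beta_u^{(\ell+1)},\alpha_{vu}^{(\ell+1)}):u\in N_d^j(v)\}\!\}\big)_j.\tag{3}$$

This only renames the embeddings of each layer, in the same way for all graphs. Evaluating the functions turns (1)–(3) into the actual embeddings. Conversely, undoing the injective functions from the outside in, until initial colours are reached, recovers (1)–(3).

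We use this form from now on. A list in square brackets is called a *record*, and its first entry is its *head*. At layer $0$, every record consists of its head alone.

## 5. Expressivity Analysis

We first compare the variants with one another, and then with the WL tests. All proofs are in Appendix B.

**Definition 5.1 (Cut).** Let $A$ be a set of pair colours. The map $\mathrm{cut}_A$ fixes colours and acts entrywise on tuples and multisets, keeping multiplicities. On records it is given by

$$\mathrm{cut}_A[c;M_1,\dots,M_r]=\begin{cases}[c;\,\mathrm{cut}_AM_1,\dots,\mathrm{cut}_AM_r]&\text{if }c\in A,\\ [c]&\text{otherwise.}\end{cases}$$

This map sees only the expression it is given, and not the graph.

**Lemma 5.2.** *If $A\subseteq B$, then $\mathrm{cut}_A$ sends each embedding $\alpha^{(\ell)}_{vu}$, $\beta^{(\ell)}_v$, $\gamma^{(\ell)}_v$ of $\mathrm{GPNN}[B]$ to the corresponding embedding of $\mathrm{GPNN}[A]$.*

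The reason is that cutting the equations of the larger network gives the equations of the smaller one. The main theorem follows at once.

**Theorem 5.3 (Hevapathige and Wang).** *Every partition colouring $\lambda$ satisfies $\lambda\text{-GPNN}^{\dagger}\sqsupseteq\lambda\text{-GPNN}^{\diamond}\sqsupseteq\lambda\text{-GPNN}^{\star}$.*

**Remark 5.4.** Lemma 5.2 holds for every $d$ and costs no extra layers. Only the larger network needs injective functions, because any choice of functions for the smaller network can be evaluated on the cut expression.

The cut works because the head of a record tells whether the smaller network updates the pair. Part (2) below shows that inclusion of the updated pairs, without this property, is not enough.

**Proposition 5.5.** *Let $\lambda=\lambda_\bot$ and $d=1$. (1) Both comparisons in Theorem 5.3 are strict. (2) There is an isomorphism-invariant choice of edges $F(G)\subseteq E(G)$ such that the network updating only $F(G)$ distinguishes two graphs that the network updating all of $E(G)$ does not.*

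The route through 3-WL meets a different obstacle. For $\lambda\sqsupseteq 3\text{-WL}$, Hevapathige and Wang (2023, Section 5) state that each variant is at most as expressive as $\lambda$. They deduce that the three variants are equally expressive. One example refutes both statements.

**Proposition 5.6.** *There are a partition colouring $\lambda\sqsupseteq 3\text{-WL}$ and two graphs that are distinguished by $\lambda\text{-GPNN}^{\diamond}$, but not by $\lambda$, by 3-WL, or by $\lambda\text{-GPNN}^{\star}$.*

Their lower bound is correct, and the upper bound holds once 3-WL is given the colours. Let $3\text{-WL}_\lambda$ denote 3-WL run on the graph coloured by $\lambda$.

**Proposition 5.7.** *For every $\lambda$ and every $\delta\in\{\star,\diamond,\dagger\}$:*

1. *$\lambda\text{-GPNN}^\delta\sqsupseteq\lambda$ and $\lambda\text{-GPNN}^\delta\sqsupseteq 1\text{-WL}$.*
2. *$3\text{-WL}_\lambda\sqsupseteq\lambda\text{-GPNN}^\delta$.*
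3. *$3\text{-WL}\sqsupseteq\lambda\text{-GPNN}^\delta$, provided that $\lambda_V(v)$ is a fixed function of the colour of $(v,v)$ in some fixed round of 3-WL.*

Part (3) covers the trivial colouring, the colouring by degrees and the colouring by triangle counts, using rounds $0$, $1$ and $2$, respectively.

## 6. Conclusion, Limitations and Future Work

The GPNN hierarchy follows from one operation, the cutting of records according to their heads. The resulting proof replaces a chain of four auxiliary results and a case distinction at 3-WL. It is a few lines longer than the bare appeal to inclusion in the original appendix, because it proves the step asserted there.

Like the original theorem, our results concern distinguishing power under injective functions. They say nothing about training or about a particular numerical implementation. A natural next question is to characterise the colourings for which the hierarchy is strict.

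# Appendix

## A. Model Architecture

The original description leaves some details open. Theorem 5.3 holds under each of the following readings.

- **Pairs that are not updated.** If these carry a blank symbol, let the cut fix the blank and send records with head outside $A$ to it. If they are left out of the aggregations, let the cut delete each multiset entry that has such a record as a coordinate.
- **Diagonal pairs.** These may have colours of their own and may be updated or not, as long as the three colour sets remain nested.
- **Order of the parts.** If Cmb forgets the order of its arguments, (3) can still be recovered, since the head of $\alpha_{vu}$ names the part of $u$.
- **Use as a plug-in.** If $\gamma_v$ is combined injectively with features common to all variants, let the cut fix those features.

Propositions 5.5–5.7 refer to the model exactly as defined in Section 4.

## B. Proofs

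### B.1. The main theorem

**Lemma 5.2.** *If $A\subseteq B$, then $\mathrm{cut}_A$ sends each embedding of $\mathrm{GPNN}[B]$ to the corresponding embedding of $\mathrm{GPNN}[A]$.*

*Proof.* Apply $\mathrm{cut}_A$ to both sides of equations (1)–(3) for $\mathrm{GPNN}[B]$. The cut fixes the initial vertex colours and acts entrywise on tuples and multisets. Hence (1), (3) and the definition of $M^{(\ell)}_{vu}$ keep their form.

In (2), a colour in $A$ also lies in $B$, so the first case applies and the cut passes inside to the multisets $M^{(i)}_{vu}$. For a colour outside $A$, the cut leaves $[\lambda_E(v,u)]$.

Thus the cut embeddings satisfy the recursion that defines the embeddings of $\mathrm{GPNN}[A]$, and so they are equal to them. $\square$

**Theorem 5.3.** *Every partition colouring $\lambda$ satisfies $\lambda\text{-GPNN}^{\dagger}\sqsupseteq\lambda\text{-GPNN}^{\diamond}\sqsupseteq\lambda\text{-GPNN}^{\star}$.*

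*Proof.* Equal multisets have equal cuts. So if $A\subseteq B$ and two graphs have the same multiset $\{\!\{\gamma_v^{(\ell)}\}\!\}$ under $\mathrm{GPNN}[B]$, then by Lemma 5.2 they have the same multiset under $\mathrm{GPNN}[A]$. Apply this to $A^\star\subseteq A^\diamond\subseteq A^\dagger$. $\square$

### B.2. The complementary results

Throughout this subsection, $d=1$. As in the original paper, we take 3-WL in its folklore form on pairs. The colour $\chi^{(0)}(v,u)$ says whether $v$ and $u$ are equal, adjacent or neither, and

$$\chi^{(i+1)}(v,u)=\big(\chi^{(i)}(v,u),\ \{\!\{(\chi^{(i)}(v,w),\chi^{(i)}(u,w)):w\in V\}\!\}\big).$$

Two graphs are distinguished if their multisets of pair colours differ in some round. For $3\text{-WL}_\lambda$, the initial colour also includes $\lambda_E(v,u)$. When we say that one quantity *determines* another, the function doing so is the same for both graphs being compared.

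We use two observations.

**(a)** If $(v,u)$ is updated, then $\alpha^{(1)}_{vu}$ determines the number of common neighbours of $v$ and $u$. This is the number of entries of $M^{(0)}_{vu}$ in which neither head has type $c_n$.

**(b)** Suppose that no pair is updated, and that each component is regular and lies in one part. Then $\beta_v^{(\ell)}$ and $\gamma_v^{(\ell)}$ depend only on $\ell$ and on the colour and degree of $v$. This follows from (1) and (3) by induction, since all neighbours of $v$ share its colour and degree.

**Proposition 5.5.** *For $\lambda_\bot$: (1) both comparisons in Theorem 5.3 are strict; (2) updating an invariant subset of the edges can distinguish graphs that updating all edges does not.*

*Proof.* The variant $\star$ updates no pair, so by (b) it does not distinguish $C_6$ from $2C_3$. The variant $\diamond$ does, by (a).

Next consider $C_8$ and $2C_4$ under $\diamond$. Let $n$ be the constant record of the pairs of type $c_n$. Suppose that all edges of both graphs have the same record $r$ at layer $\ell$, as they do at layer $0$. Both graphs are 2-regular and triangle-free, so every edge $(v,u)$ has

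$$M^{(\ell)}_{vu}=\{\!\{(n,r),(r,n),(r,n)\}\!\}.$$

By induction, all edges agree at every layer. By (1) and (3), so do all vertices. Hence $\diamond$ does not distinguish these graphs.

Under $\dagger$, the record $\alpha^{(2)}_{vu}$ of an edge contains $\alpha^{(1)}_{uw}$ for the three vertices $w\in N_1(v)$. By (a), these give the common-neighbour counts $0,2,1$ in $C_8$ and $0,2,2$ in $2C_4$. Since $\gamma_v^{(2)}$ contains $\alpha^{(2)}_{vu}$, the variant $\dagger$ distinguishes the graphs. This proves (1).

For (2), let $F(G)$ be the set of edges that lie on a 4-cycle. All edges of $2C_4$ are then updated, and no edge of $C_8$ is. So $\gamma_v^{(1)}$ contains a record with more than one entry in the first graph, but not in the second. $\square$

**Proposition 5.6.** *For some $\lambda\sqsupseteq 3\text{-WL}$, there are two graphs that are distinguished by $\lambda\text{-GPNN}^{\diamond}$, but not by $\lambda$, by 3-WL, or by $\lambda\text{-GPNN}^{\star}$.*

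*Proof.* The $4\times4$ rook's graph $R$ and the Shrikhande graph $S$ are non-isomorphic 6-regular graphs on 16 vertices. In each of them, any two distinct vertices have exactly two common neighbours (Shrikhande, 1959). Put

$$X=C_6\sqcup 2C_3,\qquad G=R\sqcup X,\qquad H=S\sqcup X.$$

We first check, by the standard argument, that 3-WL does not distinguish $G$ from $H$. Write $\bar v=v$ for $v\in X$, and $\bar v=*$ otherwise. Let $c(v,u)=\chi^{(0)}(v,u)$ if both vertices lie outside $X$, and $c(v,u)=(\bar v,\bar u)$ otherwise. Then $c(v,u)$ determines $\chi^{(0)}(v,u)$. It also determines $\{\!\{(c(v,w),c(u,w)):w\in V\}\!\}$:

- The entries with $w\in X$ are $((\bar v,w),(\bar u,w))$.
- The entries with $w\notin X$, and their multiplicities, are fixed by $c(v,u)$ and the parameters $16$, $6$, $2$ shared by $R$ and $S$.

By induction, $c$ determines every $\chi^{(i)}$. Each value of $c$ occurs equally often in $G$ and $H$, which proves the claim.

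Now define $\lambda$. In a copy of $G$, call the vertices of the component $C_6$ red. In a copy of $H$, call the vertices of the two components $C_3$ red. Call all remaining vertices, in all graphs, blue. Let $\lambda_V(v)$ consist of this label and the 3-WL equivalence class of the graph containing $v$.

This colouring is well defined and isomorphism-invariant, since $G\not\simeq H$. Like the degree colouring, it uses finitely many indices on graphs of bounded order. Graphs distinguished by 3-WL share no colour, so $\lambda\sqsupseteq3\text{-WL}$.

Both $G$ and $H$ have 6 red and 22 blue vertices, 6 red–red edges, 54 blue–blue edges and no red–blue edge. Hence $\lambda$ does not distinguish them.

The variant $\star$ updates no pair in either graph. Each graph has 6 red vertices of degree 2, 6 blue vertices of degree 2 and 16 blue vertices of degree 6. By (b), $\star$ does not distinguish them.

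Finally, the ends of a red–red edge have a common neighbour in $H$ but not in $G$. By (a), $\diamond$ distinguishes them. $\square$

**Proposition 5.7.** *Every variant is (1) at least as expressive as $\lambda$ and as 1-WL, (2) at most as expressive as $3\text{-WL}_\lambda$, and (3) at most as expressive as 3-WL if $\chi^{(i)}(v,v)$ determines $\lambda_V(v)$ for some fixed $i$.*

*Proof.* (1) The embedding $\gamma_v^{(1)}$ lists the colours $\lambda_E(v,u)$ for $u\in N_1(v)$. So the multiset of these embeddings gives the number of vertices and of edges of each colour. The numbers of non-edges follow by subtraction.

In (3), the entry for $u=v$ is the only one whose record has a head of type $c_n$. Thus $\gamma_v^{(\ell+1)}$ determines $\beta_v^{(\ell+1)}$. It therefore determines $\gamma_v^{(\ell)}$ and the multiset of $\gamma_u^{(\ell)}$ over the neighbours $u$ of $v$. By induction, $\gamma_v^{(\ell)}$ determines the 1-WL colour of $v$ after $\ell$ rounds.

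(2) Suppose that $3\text{-WL}_\lambda$ does not distinguish $G$ from $H$. Let $\chi$ be its colouring at a round where the partition of $V(G)^2\sqcup V(H)^2$ has stopped changing. Then $\chi(v,u)$ determines $\lambda_E(v,u)$ and the multiset

$$W_{vu}=\{\!\{(\chi(v,w),\chi(u,w)):w\in V\}\!\}.$$

The first coordinate of an entry shows whether $w\in N_1(v)$. By (2) and induction on $\ell$, the colour $\chi(v,u)$ determines $\alpha^{(\ell)}_{vu}$.

It also determines $\chi(v,v)$ and $\chi(u,u)$, which are the only diagonal colours among the first and the second coordinates of $W_{vu}$, respectively. Hence $\chi(v,v)$ determines, through $W_{vv}$, the multiset

$$\{\!\{(\chi(u,u),\chi(v,u)):u\in N_1^j(v)\}\!\}$$

for every $j$. By (1), (3) and a second induction, $\chi(v,v)$ determines $\beta_v^{(\ell)}$ and $\gamma_v^{(\ell)}$. Each diagonal colour occurs equally often in $G$ and $H$, so the network does not distinguish them.

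(3) Suppose that 3-WL does not distinguish $G$ from $H$, and let $\chi$ be its stable colouring on the uncoloured graphs. As above, $\chi(v,u)$ determines $\chi(v,v)$, $\chi(u,u)$ and adjacency. By the hypothesis, it determines $\lambda_E(v,u)$. The argument for (2) now applies unchanged. $\square$
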